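# The Stability Threshold of Feedback Loops with High-Order $H_\infty$ Gaussian Process Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $H_\infty$ Gaussian process can serve both as a prior for system identification and as a random uncertainty in a feedback loop. The existing stability guarantees for this model are sufficient conditions for scalar loops. We locate the gain at which the loop actually becomes unstable. The uncertainty may have any fixed multivariable structure built linearly from independent copies of a Hermitian stationary process. The nominal loop has bounded normalized gain and derivative, and the effective order of the process tends to infinity. For real processes with nonincreasing coefficient variances, and for proper complex processes with arbitrary variances, the probability of stability passes from one to zero at a threshold given by the spherical structured singular value. For a full block, the small-gain test is therefore asymptotically lossless. For real processes with arbitrary variances we locate the threshold within a factor of two. Finally, a Hermitian stationary process of finite variance that lacks the $H_\infty$ property almost surely destabilizes each loop with bounded derivative and nonzero structured singular value.

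---

Devonport, Seiler and Arcak [3] introduced $H_\infty$ Gaussian processes so that one model of an unknown system could be refined with data and then used in a robustness analysis. They certify a scalar loop by bounding the probability that the gain of the uncertainty exceeds a prescribed level. This leaves two questions. A loop that fails a gain test may well be stable, so it is unclear how much the certificate gives away. It is also unclear what should replace the gain for multivariable systems, an extension that [3] singles out for future work.

Experience in probabilistic robust control suggests that the loss should be large. Random perturbations are often far less damaging than worst-case ones [13], and random sampling can badly underestimate the structured singular value [14]. We show that dynamic uncertainty of high order behaves differently. Under the assumptions above, a typical realization has asymptotically the same stability margin as an entire Euclidean ball of complex perturbations.

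The appearance of a ball is explained by the Dvoretzky–Milman theorem [15], which suggests that the convex hull of a random Nyquist curve is nearly round. That does not produce a pole. Instability requires a random analytic function to take a prescribed value exactly, or, for a multivariable loop, to meet a moving hypersurface that may be singular. For scalar series and constant values this is the range problem of Kahane [6]. Nazarov, Nishry and Sodin [11] treat symmetric coefficients that are not square summable, and raise the square summable Gaussian case as a question. The closest earlier work is that of Nishry and Paquette [12]. They prove that unbounded series with rotation invariant coefficients have dense range, and that the range is the whole plane for complex Gaussian coefficients with sufficiently regular variances. The control problem calls for bounded processes, real coefficients, several dimensions and a sharp constant.

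This paper makes three contributions. The first is the threshold itself. Section 1 sets up the model, and Section 2 states the threshold theorem and shows that the $H_\infty$ property cannot be dispensed with.

The second is a set of consequences for robustness analysis and learning, given in Section 3.

The third is the method of Section 4, which steers a Gaussian series onto a target one frequency band at a time. Steering successive partial sums is classical for lacunary series [7], and correlated copies of a Gaussian field have been used to study its near-maximizers [4]. Our argument combines these two ideas and needs neither gaps in the spectrum nor a branching structure. The longer proofs are in Section 6.

### Notation

We write transfer functions in the variable $\zeta=z^{-1}$, so $H_\infty$ consists of the bounded analytic functions on the unit disk $\mathbb D$. The unit circle is $\mathbb T$, and $j=\sqrt{-1}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|X\|_\infty=\sup_{\mathbb D}\|X\|$. For $X=\sum x_n\zeta^n$ put $X^\#=\sum\bar x_n\zeta^n$ and $X_J=\sum_{n\in J}x_n\zeta^n$, with the abbreviations $X_{<N}$ and $X_{\ge N}$. The variables $\gamma_n$ are independent circular complex Gaussians with $\mathbb E|\gamma_n|^2=1$. Positive constants $c,C$ and those in $O(\cdot)$ depend only on the uncertainty structure and on the bound $\Lambda$ below. They never depend on the coefficient variances.

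## 1. Preliminaries

**Definition 1.1.** Let $a_n\ge0$ and $0<\sum a_n^2<\infty$. We consider the $\mathbb C^d$-valued process
$$f(\zeta)=\sum_{n\ge0}a_nw_n\zeta^n,$$
where the $w_n$ are independent standard Gaussian vectors. The process is *conjugate symmetric* if the $w_n$ are real, in which case we put $\chi=1$. It is *proper* if they are circular complex, in which case $\chi=0$.

The components of $f$ are independent Hermitian stationary processes in the sense of [3]. With $F=\sum a_n\gamma_n\zeta^n$, define
$$s_n=\Big(\sum_{l\ge n}a_l^2\Big)^{1/2},\qquad s=s_0,\qquad m=\mathbb E\|F\|_\infty,\qquad \kappa=\frac sm,\qquad n_{\rm eff}=\frac{s^2}{\max_n a_n^2}.$$

The process is almost surely in $H_\infty$ exactly when $m<\infty$, and then its series converges uniformly almost surely [6, 10]. The condition $\sum a_n<\infty$ in [3] characterizes absolute summability of the impulse response. It is stronger than $m<\infty$, as $a_n=1/(n+1)$ shows.

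Our small parameter is $\kappa$. It is small whenever the effective order $n_{\rm eff}$ is large:
$$\kappa\le C/\sqrt{\log(2n_{\rm eff})}.\tag{1.1}$$
Indeed, by Parseval's identity the correlation $s^{-2}\sum a_n^2t^n$ exceeds $1/2$ in modulus on at most a fraction $4/n_{\rm eff}$ of $\mathbb T$. Hence at least $n_{\rm eff}/4$ points have pairwise correlations at most $1/2$. Sudakov's inequality [9] and $m\ge\mathbb E|F(1)|$ give (1.1).

**Example 1.2.** The geometric process of [3] has $a_n^2=\alpha^n$ and $n_{\rm eff}=1/(1-\alpha)$.

### 1.1. The feedback loop

Fix $D\times D$ matrices $E_1,\dots,E_d$, and put $E(x)=\sum x_iE_i$ and $\Delta=E(f)$. Rectangular blocks are included by padding with zeros. The nominal loop is a deterministic $D\times D$ matrix function $M\in H_\infty$ with bounded derivative. It contains the controller and any frequency weights.

**Definition 1.3.** The loop is *stable* if $(I-M\Delta)^{-1}\in H_\infty$. It *has an unstable pole* if $\det(I-M\Delta)$ has an isolated zero in $\mathbb D\setminus\{0\}$.

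**Definition 1.4** (Khatri and Parrilo [8])**.** The *spherical structured singular value* of a matrix $M_0$ is
$$\mu_s(M_0)=\Big(\min\{\|x\|:x\in\mathbb C^d,\ \det(I-M_0E(x))=0\}\Big)^{-1},$$
or zero if there is no such $x$. Equivalently, it is the largest spectral radius of $M_0E(x)$ over $\|x\|\le1$. We put $\bar\mu=\max_{t\in\mathbb T}\mu_s(M(t))$.

## 2. The Stability Threshold

Put $\beta=1$ if $f$ is proper or if $(a_n)$ is nonincreasing. Otherwise put $\beta=\sqrt2$.

**Theorem 2.1.** *Fix $E_1,\dots,E_d$ and $\Lambda>0$. There is a constant $C$ such that the following holds whenever $m<\infty$ and*
$$m\|M\|_\infty\le\Lambda,\qquad m\|M'\|_\infty\le\Lambda.\tag{2.1}$$

*(a) If $\beta m\bar\mu\le1-C\kappa^{1/2}$, the loop is stable with probability at least $1-C\kappa$.*

*(b) If $m\bar\mu\ge\beta+C\kappa^{1/(100D)}$, the loop has an unstable pole with probability at least $1-C\kappa$.*

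When $\beta=1$, the threshold as $\kappa\to0$ is exactly $m\bar\mu=1$. It involves complex perturbations even when the impulse response of $\Delta$ is real. Part (b) is the main assertion. Part (a) rests on the following bound. Both (b) and the bound are proved in Section 6.

**Lemma 2.2.** *If $m<\infty$, then $\|f\|_\infty\le\beta m(1+C\kappa^{1/2})$ with probability at least $1-C\kappa$.*

*Proof of Theorem 2.1(a).* The spectral radius of an analytic matrix function is subharmonic [16]. So for each fixed $x$, the spectral radius of $M(\zeta)E(x)$ is at most $\bar\mu\|x\|$ throughout $\mathbb D$. On the event of Lemma 2.2 we have $\bar\mu\|f\|_\infty<1$, and $\det(I-M\Delta)$ is bounded away from zero. ∎

**Remark 2.3.** One cannot take $\beta=1$ for all real processes. Let $d=D=E_1=1$, and let $(a_n)$ be the indicator of $K$ very rapidly increasing integers. By Kronecker's theorem, $m/K$ can be made arbitrarily close to $\sqrt\pi/2$. On the other hand, $\|f\|_\infty\le\sum a_n|w_n|=(\sqrt{2/\pi}+o(1))K$ in probability. A constant gain with $m\bar\mu=1.1$ is then stable with probability tending to one.

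The same method shows that the $H_\infty$ property is exactly what makes a process of this class usable in feedback.

**Theorem 2.4.** *Let $f$ be as in Definition 1.1, and fix a loop $M$ with bounded derivative and $\bar\mu>0$. If $m<\infty$, the loop is stable with positive probability. If $m=\infty$, it has an unstable pole almost surely.*

## 3. Consequences for Robustness Analysis and Learning

Call $\Delta$ a *full block* if the $E_i$ are the $D^2$ matrix units. The case $D=1$ is the setting of [3].

**Corollary 3.1** (converse small-gain theorem)**.** *Let $\Delta$ be a full block, let $m<\infty$, and assume (2.1). If the loop is stable with probability greater than $C\kappa$, then with probability at least $1-C\kappa$,*
$$\|M\|_\infty\|\Delta\|_\infty\le\beta^2+C\kappa^{1/(100D)}.$$

*Proof.* Here $\|E(x)\|\le\|x\|$, with equality when $E(x)$ has rank one. Hence $\bar\mu=\|M\|_\infty$. Combine Theorem 2.1(b) with Lemma 2.2. ∎

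Thus, when $\beta=1$ and $\kappa\to0$, ordinary $H_\infty$ minimization gives the largest probabilistic stability margin within any family of loops satisfying (2.1).

**Example 3.2.** Let $\Delta=\operatorname{diag}(f_1,\dots,f_d)$ with $\beta=1$, and let every entry of $M$ equal $k\zeta$. Bounding each gain by about $m$ and applying the usual structured singular value [5] certifies $|k|<1/(md)$. Theorem 2.1 places the true threshold at $|k|=1/(m\sqrt d)$.

**Example 3.3** (a posterior)**.** Let $f$ be conjugate symmetric, with $m<\infty$ and $a_n$ positive and nonincreasing. Suppose that its whole impulse response is observed in $T$ independent experiments with unit white Gaussian noise. The centered posterior has the form of Definition 1.1, with coefficients $a_n/\sqrt{1+Ta_n^2}$. These are nonincreasing, and their effective order is at least $\sum_n Ta_n^2/(1+Ta_n^2)$, which tends to infinity with $T$.

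Learning therefore drives every such prior into the regime $\kappa\to0$. The posterior mean and any controller computed from the data are deterministic under the posterior. Theorem 2.1 applies with $\beta=1$ whenever the nominal loop that they form is stable and satisfies (2.1) with the posterior value of $m$.

## 4. Steering a Gaussian Process

Throughout this section $\sigma>0$ is small and $\eta=\sqrt\sigma$.

### 4.1. Local norms

For $t\in\mathbb T$ let $|X|_t=\sup_J\|X_J(t)\|$, the supremum being over finite intervals $J$. Let $\mathcal B(r,t)$ be the open disk with center $rt$ and radius $(1-r)/2$. Summation by parts gives
$$\|X(\zeta)\|\le3|X|_t\quad\text{on }\mathcal B(r,t),\tag{4.1}$$
$$\|X(rt)\|\le r^L|X|_t\quad\text{if }X=X_{\ge L},\tag{4.2}$$
$$\|X(\zeta)-X(t)\|\le L|\zeta-t|\,|X|_t\quad\text{if }X=X_{<L}\text{ and }|\zeta|\le1.\tag{4.3}$$

A $\sigma$-Lipschitz function $\Psi$ of independent standard Gaussians deviates from its mean by $h$ in a given direction with probability at most $e^{-h^2/(2\sigma^2)}$ [9]. Consequently
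$$\mathbb P(\Psi\le a)\,\mathbb P(\Psi\ge a+h)\le e^{-h^2/(4\sigma^2)}.\tag{4.4}$$
If $\sum_Ja_n^2\le\sigma^2$, then $|f_J|_t$ is such a function. Doob's inequality and concentration give
$$\mathbb E|f_J|_t\le4\sqrt d\,\sigma,\qquad\mathbb P(|f_J|_t>\eta/2)\le e^{-c/\sigma}.\tag{4.5}$$

### 4.2. Plans

We first find a good point of the circle for an auxiliary scalar process, and then transfer it to $f$.

**Definition 4.1.** Let $\hat k(t)=\sum_{l=0}^{L-1}k_lt^l$ satisfy $\sum|k_l|\le1$ and $|\hat k(t)|^2+\chi|\hat k(\bar t)|^2\le1$ on $\mathbb T$. Put $\xi_n=\sum_lk_l\gamma_{n-l}$. A *plan* is a random polynomial
$$H=\sum_{n\in J}a_n\xi_n\zeta^n,$$
where $J\subset[L,\infty)$ is a finite interval.

The restriction of a plan to an interval is a plan, and $H_{<n}$ is independent of $H_{\ge2n}$. If $\sum_Ja_n^2\le\sigma^2$, then $\mathbb E|H|_t$ and $\mathbb E|H^\#|_t$ are at most $4\sigma$.

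Let $u\in\mathbb C^d$ with $\|u\|\le1$. By the condition on $\hat k$, the stationary sequence $u\xi_n+\chi\overline{u\xi_n}$ has spectral density at most $I$. Adding an independent Gaussian sequence therefore turns it into $(w_n)$. For each interval $J'\supset J$ this gives a coupling
$$f_{J'}=uH+\chi\bar uH^\#+Z,\tag{4.6}$$
where $Z$ is centered and independent of $H$. By Jensen's inequality, $\mathbb E|Z|_t\le\mathbb E|f_{J'}|_t$.

In the next two lemmas $T\subset\mathbb T$ is finite.

**Lemma 4.2** (thinning)**.** *Let $S,V$ be independent random subsets of $T$, with $\mathbb P(t\notin V)\le\delta$ for each $t\in T$. With probability at least $1-2\delta$,*
$$\mathbb P(S\cap V\ne\emptyset\mid V)\ge\tfrac12\mathbb P(S\ne\emptyset).$$

*Proof.* Condition on $S\ne\emptyset$, let $\tau$ be the first point of $S$, and apply Markov's inequality to $\mathbb P(\tau\notin V\mid V)$. ∎

**Lemma 4.3** (steering)**.** *Let $J$ be a finite interval with $\sum_Ja_n^2\le\sigma^2$, and let $X$ be a plan supported in $J$. For $t\in T$, let $\mathcal E_t$ be a Borel set of polynomials $X_0$, supported where $X$ is, with $|X_0^\#|_t\le2\eta$. Let $S\subset T$ be a random set independent of $X$, and suppose that*
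$$p=\mathbb P(X\in\mathcal E_t\text{ for some }t\in S)>0.$$
*Fix $\|u\|\le1$. Let $Y$ be a copy of $f_J$ independent of $S$, and put*
$$T(Y)=\{t\in T:|Y-uX_0|_t<4\eta\text{ for some }X_0\in\mathcal E_t\}.$$
*Then $\mathbb P(S\cap T(Y)\ne\emptyset\mid Y)\ge p/4$, except with probability at most $(8/p)e^{-1/(4\sigma)}$.*

*Proof.* Call a deterministic set $S_0$ good if $\mathbb P(X\in\mathcal E_t\text{ for some }t\in S_0)\ge p/2$. Then $S$ is good with probability at least $p/2$. For good $S_0$, consider the $\sigma$-Lipschitz function
$$\Psi(Y)=\min_{t\in S_0}\ \inf_{X_0\in\mathcal E_t}|Y-uX_0|_t.$$
Couple $Y$ to $X$ by (4.6), and select a point $t\in S_0$ with $X\in\mathcal E_t$ when one exists. Since $Z$ is independent of $X$, we have $|Z|_t\le\eta$ with conditional probability at least $1/2$. Thus $\mathbb P(\Psi\le3\eta)\ge p/4$. By (4.4),
$$\mathbb P(S_0\cap T(Y)=\emptyset)=\mathbb P(\Psi\ge4\eta)\le(4/p)e^{-1/(4\sigma)}.$$
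Now average over $S$ conditioned to be good, and apply Markov's inequality. ∎

### 4.3. From plans to poles

Set
$$\epsilon=\sigma^{1/(100D)},\qquad b=D+2,\qquad B=(2b+4)D,\qquad A=3B+5.$$
Given $N\ge1$, let $v_\nu$ be the $\ell^2$ norm of $(a_n)$ over $[2^\nu,2^{\nu+1})\cap[N,\infty)$. A polynomial $H$ is *tame at $t$* if
$$|H|_t\le5\qquad\text{and}\qquad|H^\#_{\ge n}|_t\le\sqrt{s_n}\ \text{ for all }n\ge N.$$
Tameness passes to restrictions to intervals. Its second condition makes the reflected term in (4.6) negligible at every scale.

**Proposition 4.4.** *Let $g(\zeta,x)$ be a polynomial of degree at most $D$ in $x\in\mathbb C^d$, with $g(\zeta,0)=1$. Suppose that its coefficients are analytic in $\mathbb D$, and that they and their derivatives are bounded by $\Lambda$. Let $\sigma\le\sigma_0(d,D,\Lambda)$, $N\ge1$ and $y\le5$, and let $T\subset\mathbb T$ be finite. Assume the following.*

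*(H1) $s_N\le\sigma$ and $\sum_\nu v_\nu\le1/\sigma$.*

*(H2) There is a plan $H$, supported on $n\ge N\sigma^{-A}$, such that*
$$\mathbb P\big(\text{for some }t\in T,\ H\text{ is tame at }t\text{ and }|H(t)|\ge y\big)\ge e^{-1/\eta}.$$

*(H3) $P$ is a deterministic $\mathbb C^d$-valued polynomial of degree less than $N$. For each $t\in T$ we have $|P|_t\le1/\sigma$ and $|g(t,P(t))|\ge\epsilon$, and $g(t,\cdot)$ has a zero $x(t)$ with $\|x(t)\|\le1$ and $\|x(t)-P(t)\|\le y-\epsilon$.*

*Then, with probability at least $1-\sigma$, the function $G(\zeta)=g(\zeta,P(\zeta)+f_{\ge N}(\zeta))$ has an isolated zero in $\mathbb D\setminus\{0\}$.*

The next lemma supplies the plans. Let $\mathbb T_Q$ be the group of $Q$th roots of unity.

**Lemma 4.5.** *Suppose that $\sigma$ is small, $s_N\le\sigma$, and $\mathbb E\|F_{\ge N\sigma^{-A}}\|_\infty=1$. Then (H1) holds. For all sufficiently large odd $Q$ and every $T\subset\mathbb T_Q$ with at least $\sigma^2Q$ elements, (H2) holds with*

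*(i) $y=(1-2\eta)/\sqrt{1+\chi}$ in general;*

*(ii) $y=1-C\eta$, if $(a_n)$ is nonincreasing and $T$ lies within distance $\sigma$ of a point $t_0\in\mathbb T$ with $|\operatorname{Im}t_0|\ge\sigma^{1/4}$.*

## 5. Conclusion

For Hermitian stationary uncertainty of high order that is proper or has nonincreasing variances, the probabilistic stability of a loop satisfying (2.1) reduces to a worst-case test over a Euclidean ball. This identifies the multivariable counterpart of the gain test in [3], and shows that in the scalar case the gain test has the correct threshold.

The result is asymptotic. The error terms decay slowly with the order, and we have not optimized the exponents, so the upcrossing bounds of [3] remain the better tool for numerical certificates. The theorem concerns each loop fixed independently of the realization. It does not cover resonances that narrow as the order grows, or the nonstationary posteriors produced by general experiments. The best constant for real processes with irregular variances also remains open.

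## 6. Proofs of Main Results

We use four standard facts.

First, Dudley's entropy bound [9] shows that for an arc $I$ of length $\delta$,
$$\mathbb E\sup_{t\in I}\Big|\sum_{0\le n\le L}c_n\gamma_nt^n\Big|\le C\|c\|_{\ell^2}\sqrt{\log(2+L\delta)}.\tag{6.1}$$

Second, Paley and Zygmund proved that the dyadic $\ell^2$ norms of the coefficients of an almost surely bounded Gaussian series are summable [6, Chapter 8]. By the closed graph theorem,
$$\sum_\nu\Big(\sum_{2^\nu\le n<2^{\nu+1}}|c_n|^2\Big)^{1/2}\le C\,\mathbb E\Big\|\sum c_n\gamma_n\zeta^n\Big\|_\infty.\tag{6.2}$$

Third, let $G$ be analytic, zero-free and bounded by $C$ in a disk with center $\zeta_0$. Harnack's inequality for $\log(C/|G|)$ gives
$$|G|\le C^{2/3}|G(\zeta_0)|^{1/3}\quad\text{on the concentric disk of half the radius.}\tag{6.3}$$

Fourth, let $\varphi$ be a polynomial of degree at most $D$, and let $\lambda_0,\dots,\lambda_D$ be $h$-separated points of modulus at most $2$. Lagrange interpolation gives
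$$\max_l|\varphi(\lambda_l)|\ge ch^D|\varphi(0)|.\tag{6.4}$$

**Lemma 6.1.** *Let $p$ be a polynomial on $\mathbb C^d$ of degree at most $D$ with $p(0)=1$, and let $\|x\|\le1$. Let $\Xi$ have independent, identically distributed centered Gaussian coordinates in $\mathbb C=\mathbb R^2$, with $\mathbb E|\Xi_1|^2=v^2\in(0,1]$. Then*
$$\mathbb P\big(|p(x+\Xi)|\le(\theta v)^D\big)\le C\theta\qquad(\theta>0).$$

*Proof.* Write $\Xi=\omega(v'U+jv''U')$, where $|\omega|=1$, $v'\ge v/\sqrt2$, and $U,U'$ are independent standard real Gaussian vectors. Fix $U'$. As a polynomial in $U$, $p(x+\Xi)$ equals $1$ at a complex point of norm at most $C(1+\|U'\|)/v$. Its Gaussian $L^2$ norm is therefore at least $c\,(v/(1+\|U'\|))^D$.

The Carbery–Wright inequality [2] says that a real polynomial of degree at most $D$ in Gaussian variables has modulus at most $\alpha^D$ times its $L^2$ norm with probability $O(\alpha)$. Apply it to the real or imaginary part, whichever has larger norm, and average over $U'$. ∎

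### Proof of Proposition 4.4

Fix an upper bound $N_\infty$ for the support of $H$, and use downward induction on $N$, for all $\sigma\le\sigma_0$ at once. If $N>N_\infty$, then $H=0$, and (H2) and (H3) are incompatible.

Call a probability *substantial* if it is at least $\sigma^Ce^{-1/\eta}$. If an event of substantial probability is covered by $\sigma^{-O(1)}$ alternatives, then one of them has substantial probability. We say that we *fix* that alternative. Lemmas 4.2 and 4.3 also preserve substantial probabilities, and the exceptional probability in Lemma 4.3 is then $O(e^{-c/\sigma})$. One induction step uses these operations a bounded number of times.

**Preparation.** The vectors $x(t)$ and $P(t)$ are bounded on $T$. By fixing a cell of a partition of $T$, we may assume that $t$, $x(t)$ and $P(t)$ are within $\sigma$ of their values at some $t_0\in T$. Put
$$e=x(t_0)-P(t_0),\qquad\varphi(\lambda)=g(t_0,P(t_0)+\lambda e).$$
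Then $\|e\|\le y-\epsilon$, $|\varphi(0)|\ge\epsilon$ and $\varphi(1)=0$.

Let $K$ be the largest $2^\nu$ with $v_\nu\ge\sigma^{2b+1}$, or $K=N$ if there is none. Then $2K>N$, and (H1) gives $s_{2K}\le\sigma^b$. Put
$$\Gamma=\lceil\sigma^{-bA}\rceil,\qquad W=\lceil\epsilon^{-2}\rceil,\qquad N_i=2K\Gamma^i.$$
Let $t$ be a point as in (H2), and let $\omega$ be the phase of $H(t)$. The $W$ numbers $\operatorname{Re}\big(\bar\omega H_{[N_i,N_{i+1})}(t)\big)$, $0\le i<W$, have sum at most $5$. So one of them is at most $5\epsilon^2$. Fix its index $i$, and put
$$N^+=N_i,\qquad X=H_{<N^+},\qquad H^+=H_{\ge\Gamma N^+},\qquad Y=f_{[N,N^+)}.$$
The plans $X$ and $H^+$ are independent. With substantial probability there is a $t\in T$ at which both are tame and
$$|X(t)|+|H^+(t)|\ge y-5\epsilon^2.\tag{6.5}$$

We record one estimate for later use. Suppose that $X_0$ is supported on $n\ge N\sigma^{-A}$, is tame at $t$, and satisfies $|X_0(rt)|\ge\epsilon/3$. Then (4.2) gives
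$$1-r\le\sigma^{A-1}/N.\tag{6.6}$$
By (4.3) and (H3), for $\zeta\in\mathbb D$ with $|\zeta-t|\le2(1-r)$ and for bounded $x$,
$$P(\zeta)=P(t)+O(\sigma^{A-2}),\qquad g(\zeta,x)=g(t,x)+O(\sigma^{A-2}).\tag{6.7}$$

Put $\rho=\max(0,1-\sigma^{-A}/K)$. We fix one of the following three cases at the point $t$ in (6.5).

**Case 1: $|H^+(t)|\ge\epsilon/4$.** We move part of the way to the target and apply the induction hypothesis.

Fix $v\in\mathbb C$ and $y^+\in[\epsilon/4,5]$ such that $|X(t)-v|\le\sigma$ and $y^+\le|H^+(t)|\le y^++\sigma$. By (6.5), $|v|+y^+\ge y-\epsilon/8$. We claim that some $\lambda\in[0,1]$ satisfies
$$\lambda\|e\|\le|v|,\qquad(1-\lambda)\|e\|\le y^+-\epsilon/8,\qquad|\varphi(\lambda)|\ge c\epsilon^{D+1}.\tag{6.8}$$
If $\|e\|\le y^+-\epsilon/8$, take $\lambda=0$. Otherwise put $\lambda_*=1-(y^+-\epsilon/8)/\|e\|$. Since $\|e\|\le5$, the interval $[\lambda_*,\lambda_*+\epsilon/40]$ lies in $[0,1]$. On it the second inequality holds, and
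$$\lambda\|e\|\le\|e\|-y^++\epsilon/4\le|v|.$$
By (6.4), some point of the interval satisfies the third inequality.

Choose $\|u\|\le1$ with $uv=\lambda e$. Apply Lemma 4.3 with
$$\mathcal E_t=\{X_0\text{ tame at }t:|X_0(t)-v|\le\sigma\},\qquad S=\{t\in T:H^+\text{ tame at }t,\ |H^+(t)|\ge y^+\}.$$
Condition on a nonexceptional $Y$, and put $P^+=P+Y$. On $T(Y)$ we have $P^+(t)=P(t_0)+\lambda e+O(\eta)$. Hence (6.8) gives
$$|g(t,P^+(t))|\ge\epsilon^b,\qquad\|x(t)-P^+(t)\|\le y^+-\epsilon^b,$$
and also $|P^+|_t\le1/\sigma+6\le\sigma^{-b}$.

The set $S$ meets $T(Y)$ with substantial probability, which exceeds $\exp(-\sigma^{-b/2})$. So (H1)–(H3) hold for $\sigma^b,N^+,H^+,P^+,T(Y),y^+$. Since $f_{\ge N^+}$ is independent of $Y$, the induction hypothesis applies. The total failure probability is $\sigma^b+O(e^{-c/\sigma})\le\sigma$.

In the remaining cases $|H^+(t)|<\epsilon/4$, so $|X(t)|\ge y-\epsilon/3$. Note that $y-2\epsilon/3\ge\epsilon/3$.

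**Case 2: $|X(\rho t)|<y-2\epsilon/3$.** Here the plan has a large radial derivative, which forces an exact zero.

Put $\rho_1=1-\sigma/N^+$. By (4.3), $|X(\rho_1t)|\ge y-\epsilon/2$. Moreover,
$$\log\frac{1-\rho}{1-\rho_1}\le\log(2\sigma^{-A-1}\Gamma^W)\le\epsilon^{-3}/6.$$
Between its last passage through the level $y-2\epsilon/3$ and $r=\rho_1$, the function $|X(rt)|$ increases by at least $\epsilon/6$. Hence some $r\in[\rho,\rho_1]$ satisfies
$$|X(rt)|\ge y-2\epsilon/3,\qquad(1-r)|X'(rt)|\ge\epsilon^4.\tag{6.9}$$
Fix $v$ with $y-2\epsilon/3\le|v|\le5$ and $|X(rt)-v|\le\sigma$. Let $\mathcal E_t$ consist of the polynomials that are tame at $t$ and satisfy this last inequality and (6.9) for some $r\in[\rho,\rho_1]$.

Use Lemma 4.2 to restrict to points with $|f_{\ge N^+}|_t\le\eta$. Then apply Lemma 4.3 with $u=e/v$. Except with probability $O(e^{-c/\sigma})$, we obtain $t$, $X_0\in\mathcal E_t$ and a corresponding $r$ with $|Y-uX_0|_t<4\eta$. By (4.1) and (6.7),
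$$G(\zeta)=g\big(t_0,P(t_0)+uX_0(\zeta)\big)+O(\eta)=\varphi\big(X_0(\zeta)/v\big)+O(\eta)\quad\text{on }\mathcal B(r,t).$$
In particular, $G=O(1)$ on this disk and $G(rt)=O(\eta)$.

Put $\zeta_l=t\,(r+l\epsilon^5(1-r))$ for $0\le l\le D$. By (4.1) and Cauchy's estimates,
$$X_0(\zeta_l)=X_0(rt)+l\epsilon^5(1-r)\,tX_0'(rt)+O(\epsilon^{10}).$$
The numbers $X_0(\zeta_l)/v$ are thus $c\epsilon^9$-separated and within $O(\epsilon^4)$ of $1$. By (6.4),
$$\max_l|G(\zeta_l)|\ge c\epsilon^{9D+1}-O(\eta)\ge c\sigma^{1/10}.$$
If $G$ had no zero in $\mathcal B(r,t)$, then (6.3) would bound this maximum by $O(\sigma^{1/6})$. So $G$ has a zero there, and $G\not\equiv0$.

**Case 3: $|X(\rho t)|\ge y-2\epsilon/3$.** Here we use low frequencies to approach the target very accurately. The block $[K,2K)$ prevents $G$ from being flat.

By (6.6), $1-\rho\le\sigma^{A-1}/N$. Hence $\rho>0$ and $K>N$, so the block $[K,2K)$ has $\ell^2$ norm at least $\sigma^{2b+1}$. Fix $v$ with $y-2\epsilon/3\le|v|\le5$ and $|X(\rho t)-v|\le\sigma$. Put
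$$r=1-\frac1K,\qquad r'=r+\frac1{5K},\qquad\rho_0=\frac\rho r,\qquad q=4A.$$
Let $\alpha_1=1-\epsilon^2$ and $\alpha_i=\sigma^{(i-1)/4}$ for $2\le i\le q$. Since $\sum\alpha_i^2\le1$, we may realize
$$f_{\ge N}(\zeta)=R(\zeta)+\sum_{i=1}^q\alpha_iY_i(\rho_0\zeta).\tag{6.10}$$
The terms here are independent, and the $Y_i$ are copies of $Y$. The process $R$ is of the same type as $f_{\ge N}$. Its coefficient standard deviations are at most $a_n$, and at least $a_n/2$ for $n\ge K$.

*Splitting the plan.* Let $\delta_i=\epsilon^2$ for $i\ge2$, and choose $\delta_1>0$ so that $\sum\delta_i^2=1$. Write $X=\sum\delta_iX_i$ with independent copies $X_i$ of $X$. The differences $X_i-\delta_iX$ are jointly independent of $X$. At a point selected using $X$, they and their reflections all have local norm at most $\eta$ with probability at least $1/2$, by Markov's inequality. So with substantial probability some $t\in T$ satisfies, for every $i$,
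$$X_i\in\mathcal E_{i,t}:=\{X_0:|X_0|_t\le6,\ |X_0^\#|_t\le2\eta,\ |X_0(\rho t)-\delta_iv|\le2\eta\}.\tag{6.11}$$

*Revealing $R$.* For $K\le n<2K$ we have $(r')^n-r^n\ge c$. The coordinates of $R(r't)-R(rt)$ therefore have standard deviation at least $c\sigma^{2b+1}$. By (4.5) and Lemma 6.1 with $\theta=\sigma^2$, each $t\in T$ satisfies
$$|R|_t\le\eta,\qquad\big|g\big(t,x(t)+R(r't)-R(rt)\big)\big|\ge\sigma^B\tag{6.12}$$
with probability $1-O(\sigma^2)$. Condition on $R$ and discard all other points. By Lemma 4.2, except with probability $O(\sigma^2)$, the event (6.11) keeps substantial probability.

*Successive corrections.* We reveal $Y_1,\dots,Y_q$ in order. At step $i$ we apply Lemma 4.3 to $X_i$, $Y_i$ and $\mathcal E_{i,t}$, taking for $S$ the set of surviving points with $X_l\in\mathcal E_{l,t}$ for all $l>i$. We then keep only the points of $T(Y_i)$. Define the residual
$$e_i(t)=x(t)-P(t)-R(rt)-\sum_{l\le i}\alpha_lY_l(\rho t).$$
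We choose the vectors $u$ so that $e_i(t)=O(\alpha_i\eta)$ at all points that survive step $i$.

Initially $e_0(t)=e+O(\eta)$. At step $1$ take $u=e/(\alpha_1\delta_1v)$. This is admissible because
$$\alpha_1\delta_1|v|\ge(1-2\epsilon^2)(y-2\epsilon/3)\ge y-\epsilon.$$
Before step $i\ge2$, fix a cell of surviving points on which $e_{i-1}(t)$ is within $\alpha_i\eta$ of one vector $e'=O(\alpha_{i-1}\eta)$. Take $u=e'/(\alpha_i\delta_iv)$, whose norm is $O(\sigma^{1/4}\epsilon^{-3})\le1$. In each step, $Y_i(\rho t)=u\delta_iv+O(\eta)$ on $T(Y_i)$, which gives the required bound on $e_i$.

*The zero.* Except with total probability $O(\sigma^2)$, some point $t$ survives all the steps. It satisfies (6.12), $e_q(t)=O(\sigma^A)$, and $|Y_i|_t\le7$ for all $i$. For $\zeta\in\mathcal B(r,t)$ we have $|\rho_0\zeta-\rho t|\le\sigma^A(1-\rho)/2$. By (4.1) and Cauchy's estimate, $Y_i(\rho_0\zeta)=Y_i(\rho t)+O(\sigma^A)$. Together with (6.7) and (6.10), this gives
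$$G(\zeta)=g\big(t,x(t)+R(\zeta)-R(rt)\big)+O(\sigma^{A-2})\quad\text{on }\mathcal B(r,t).$$
Thus $G=O(1)$ on this disk, $G(rt)=O(\sigma^{3B+3})$, and $|G(r't)|\ge\sigma^B/2$. By (6.3), $G$ has a zero in the disk, and $G\not\equiv0$. This completes the induction. ∎

### Proof of Lemma 4.5

The range $[N,N\sigma^{-A})$ meets $O(\log(1/\sigma))$ dyadic blocks, each of norm at most $\sigma$. The remaining blocks are controlled by (6.2). This proves (H1).

Let $N_0=\lceil N\sigma^{-A}\rceil$. By Fatou's lemma there is a finite interval $J=[N_0,N_\infty]$ with $\mathbb E\max_{\mathbb T_Q}|F_J|\ge1-\eta$ for all large $Q$. By Jensen's inequality, $\mathbb E\|F_J\|_\infty\le1$. We take a plan $H$ supported on $J$, with the following filter.

In case (i), let $L=1$ and $k_0=(1+\chi)^{-1/2}$. In case (ii), let
$$L=\lceil1/\eta\rceil,\qquad k_l=(1+4\eta)^{-1/2}\,t_0^{-l}/L.$$
Then $|\hat k(t)|\le(1+4\eta)^{-1/2}\min\big(1,2/(L|t-t_0|)\big)$. One of $t,\bar t$ is always at distance at least $\sigma^{1/4}$ from $t_0$, so the filter satisfies Definition 4.1. On $T$ we have $|\hat k|\ge1-O(\eta)$.

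*A maximizer whose reflection is typical.* Start with standard complex Gaussians $\gamma_n^0$, and let $\tau_0\in\mathbb T_Q$ maximize $|\sum_Ja_n\gamma_n^0t^n|$. Let $\omega$ be independent and uniform on $\mathbb T_Q$. Put $\gamma_n=\gamma_n^0\omega^{-n}$ and $\tau=\omega\tau_0$. The $\gamma_n$ are independent standard complex Gaussians, and $\tau$ is a uniformly distributed maximizer of $|F_J|$ on $\mathbb T_Q$.

Because $Q$ is odd, $\omega^2\tau_0$ is uniform and independent of $\gamma^0$. Consequently the variables
$$\tilde\gamma_n=\gamma_n\tau^{-n}=\gamma_n^0(\omega^2\tau_0)^{-n}$$
are also independent standard complex Gaussians.

*Tameness.* We have $H=\sum_lk_l\sum_{n\in J}a_n\gamma_{n-l}\zeta^n$, and each inner sum has the law of $F_J$. Lévy's inequality [9] gives $\mathbb E\sup_t|F_J|_t\le4$. By concentration, $\sup_t|H|_t\le5$ except with probability $Le^{-c/\sigma}$.

For any interval $J'\subset J$,
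$$|H^\#_{J'}(\tau)|\le\sum_l|k_l|\,\Big|\sum_{n\in J'}a_n\tilde\gamma_{n-l}\Big|.$$
For $i\ge0$ let $n_i$ be the first $n\ge N$ with $s_n\le2^{-i}\sigma$. By (4.5), all the inner sums over intervals in $[n_i,\infty)$ are at most $\frac12(2^{-i}\sigma)^{1/2}$, except with probability $Le^{-c2^i/\sigma}$. This bound is at most $\sqrt{s_n}$ whenever $2^{-i-1}\sigma<s_n\le2^{-i}\sigma$. Summing over $i$ shows that $H$ is tame at $\tau$ except with probability $O(e^{-c/\sigma})$.

*Size.* By concentration, $|F_J(\tau)|\ge1-2\eta$ except with probability $e^{-c/\sigma}$. In case (i) this gives $|H(\tau)|\ge y$. In case (ii), put $c_n=a_n\mathbf 1_J(n)$. Then
$$H(t)-\hat k(t)F_J(t)=\sum_lk_l\sum_n(c_n-c_{n-l})\gamma_{n-l}t^n.\tag{6.13}$$
By monotonicity, $a_{N_0}\le\sigma^{A/2}$, and the supremum of (6.13) has expectation at most $2La_{N_0}$. It is therefore at most $\eta$ except with probability $\sigma^3$. Off these events, $\tau\in T$ implies $|H(\tau)|\ge1-C\eta$.

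Since $\mathbb P(\tau\in T)\ge\sigma^2$, the event in (H2) has probability at least $\sigma^2/2\ge e^{-1/\eta}$. ∎

### Proof of Theorem 2.1(b)

We may assume that $\kappa$ is small. Take $\sigma=2\kappa$ and $N=1$. By (6.1),
$$m':=\mathbb E\|F_{\ge\sigma^{-A}}\|_\infty=m(1-O(\eta)).$$
Divide the $a_n$ by $m'$ and multiply $M$ by $m'$. The loop is unchanged, $s\le\sigma$, and Lemma 4.5 applies. By (2.1), the polynomial
$$g(\zeta,x)=\det(I-M(\zeta)E(x))\tag{6.14}$$
satisfies the assumptions of Proposition 4.4, with a bound depending only on $\Lambda$ and the structure.

Choose $t_0\in\mathbb T$ with $|\operatorname{Im}t_0|\ge\sigma^{1/4}$, within $O(\sigma^{1/4})$ of a maximizer of $\mu_s(M(\cdot))$. Let $T$ consist of the points of $\mathbb T_Q$ within $\sigma$ of $t_0$. Lemma 4.5 gives (H1) and (H2) with $y=1/\beta-O(\eta)$.

On bounded sets of $D\times D$ matrices, the spectral radius is Hölder continuous with exponent $1/D$ [1, Chapter VIII]. Hence $\mu_s(M(t))\ge\bar\mu-O(\sigma^{1/(4D)})$ on $T$. If the constant in (b) is large enough, then for each $t\in T$ the polynomial $g(t,\cdot)$ has a zero with $\|x(t)\|\le y-2\epsilon$.

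Finally, $P=a_0w_0$ has norm at most $\eta$ except with probability $e^{-c/\sigma}$. On that event $|g(t,P)|\ge1/2$, so (H3) holds. Condition on $P$ and apply Proposition 4.4. ∎

### Proof of Lemma 2.2

Normalize $m=1$, so that $s=\kappa$, and assume that $\kappa$ is small. Let $\mathbf F=\sum a_n\boldsymbol\gamma_n\zeta^n$ be the proper $\mathbb C^d$-valued process. For a unit vector $u$, the process $u^*\mathbf F$ has the law of $F$. A $\kappa$-net of the unit sphere and concentration give
$$\mathbb E\|\mathbf F\|_\infty\le1+C\kappa\sqrt{\log(1/\kappa)}\le1+C\sqrt\kappa.$$
A further use of concentration settles the proper case. A conjugate-symmetric $f$ has the law of $(\mathbf F+\mathbf F^\#)/\sqrt2$, which settles the case $\beta=\sqrt2$.

Now let $f$ be conjugate symmetric with $(a_n)$ nonincreasing. By concentration and the symmetries $\zeta\mapsto\bar\zeta$ and $\zeta\mapsto-\zeta$, it suffices to bound the expected supremum over the first quarter of $\mathbb T$ by $1+C\sqrt\kappa$. By truncation and Fatou's lemma, we may assume that $(a_n)$ has finite support, with $m\le1$ and $s\le\kappa$. Put
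$$\delta_\nu=2^{-\nu}\pi/4,\qquad I_\nu=\{e^{j\theta}:\delta_\nu\le\theta\le2\delta_\nu\}\qquad(\nu\ge0).$$

*Low frequencies.* We have
$$\sup_{I_\nu}\|f_{<2^\nu}\|\le|f|_1+\int_0^{2\delta_\nu}\|f'_{<2^\nu}(e^{j\theta})\|\,d\theta.$$
The second moments of these integrals sum to at most $C\sum_\nu4^{-\nu}\sum_{n<2^\nu}n^2a_n^2\le C\kappa^2$. So the supremum of the left side over all $\nu$ has expectation $O(\kappa)$.

*High frequencies on one arc.* Put $U_\nu=\sup_{I_\nu}\|f_{\ge2^\nu}\|$ and $c_n=a_n\mathbf 1_{n\ge2^\nu}$ for $n\in\mathbb Z$. Fix a smooth odd function $\psi$, supported in $[-3,3]$ and equal to $\pi/4$ on $[1,2]$. Define a two-sided filter by
$$\hat k(e^{j\theta})=\cos\big(\pi/4-\psi(\theta/\delta_\nu)\big),\qquad|\theta|\le\pi.$$
It equals $1$ on $I_\nu$ and $0$ on the conjugate arc. Since $\hat k-1/\sqrt2$ is a rescaling of a fixed smooth function, $\sum_l|k_l|(1+2^{-\nu}|l|)\le C$.

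Because $\hat k(t)^2+\hat k(\bar t)^2=1$, we may take $w=2\operatorname{Re}(k*\boldsymbol\gamma)$. Applying the identity (6.13) at $t$ and at $\bar t$ yields
$$\mathbb EU_\nu\le\mathbb E\|\mathbf F\|_\infty+2\sum_l|k_l|\,h(l),\qquad h(l)=\mathbb E\sup_{t\in I_\nu}\Big\|\sum_n(c_n-c_{n-l})\boldsymbol\gamma_nt^n\Big\|.$$
The function $h$ is even and subadditive.

Let $0\le l\le2^\nu$ and $i\ge\nu$. The sequence $(c_n)$ is unimodal, and $a_n^2\le\kappa^2/(n+1)$. Therefore
$$\sum_{2^i\le n<2^{i+1}}(c_n-c_{n-l})^2\le Cl\,\kappa^22^{-i}\le C\kappa^22^{\nu-i}.$$
By (6.1), $h(l)\le C\kappa\sum_{i\ge\nu}2^{(\nu-i)/2}\sqrt{i-\nu+1}\le C\kappa$. Subadditivity then gives $h(l)\le C\kappa(1+2^{-\nu}|l|)$ for all $l$. Thus $\mathbb EU_\nu\le1+C\sqrt\kappa$.

*All arcs together.* We claim that $s_{2^\nu}^2\le C/(\nu+1)$. Either $s_{2^\nu}^2\le2^{-\nu/2}$, or the tail $(a_n)_{n\ge2^\nu}$ has effective order at least $2^{\nu/2}$ and (1.1) applies to it. Since $U_\nu$ is $s_{2^\nu}$-Lipschitz,
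$$\mathbb E\sup_\nu|U_\nu-\mathbb EU_\nu|\le C\Big(\sum_\nu s_{2^\nu}^8\Big)^{1/8}\le C\Big(\kappa^4\sum_\nu(\nu+1)^{-2}\Big)^{1/8}\le C\sqrt\kappa.$$
The three estimates prove the lemma. ∎

### Proof of Theorem 2.4

If $m<\infty$, the series converges uniformly almost surely. A distant tail and the independent initial segment are then both small with positive probability. So $\bar\mu\|f\|_\infty<1$ with positive probability, and on this event the loop is stable.

Let $m=\infty$, and fix $\delta\in(0,1)$. Multiply $M$ by a large constant and divide the $a_n$ by the same constant. We may thus assume that $s\le\delta$, and that $\mu_s(M(\zeta))\ge4$ for all $\zeta\in\bar{\mathbb D}$ near some arc $I$.

For large $N$ put $\sigma=s_N$. The quantity $\mathbb E\|F_{\ge N\sigma^{-A}}(r\,\cdot)\|_\infty$ increases continuously from $0$ to $\infty$ as $r$ runs through $[0,1)$. Choose $r$ so that it equals $1$. Then $r\to1$ as $N\to\infty$.

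We apply Lemma 4.5(i) and Proposition 4.4 to the coefficients $a_nr^n$, the initial segment $P(\zeta)=f_{<N}(r\zeta)$, and the polynomial $g(r\zeta,x)$, with $g$ as in (6.14). The coefficient bounds for this polynomial do not depend on $N$. Let
$$T=\{t\in I\cap\mathbb T_Q:|P|_t\le1/4,\ |g(rt,P(t))|\ge\epsilon\}.$$
At each $t$, the first condition fails with probability at most $16\sqrt d\,\delta$, by (4.5). The coordinates of $P(t)$ have variance tending to $s^2>0$, so by Lemma 6.1 the second fails with probability $o(1)$ as $N\to\infty$. Hence, with probability at least $1-32\sqrt d\,\delta-o(1)$, the set $T$ contains at least half of $I\cap\mathbb T_Q$.

For each $t\in T$, the polynomial $g(rt,\cdot)$ has a zero with $\|x(t)\|\le1/4$. Thus $\|x(t)-P(t)\|\le1/2\le y-\epsilon$, and (H3) holds. Conditioning on $P$, we obtain an unstable pole with probability at least $1-32\sqrt d\,\delta-o(1)$. Let $N\to\infty$ and then $\delta\to0$. ∎
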